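# Decentralized Hierarchical Constrained Convex Optimization: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper examines Iiduka's theorem that an incremental algorithm minimizes a sum of strongly convex functions over the solutions to a variational inequality posed on a common fixed point set. The theorem is false as stated, so it has no proof at full strength. We give a one-dimensional counterexample and show that the algorithm converges instead to the minimizer over the whole fixed point set. The same short argument shows that, once its two step sizes are exchanged, the algorithm solves the intended problem under a problem-dependent condition on the step sizes. One explicit choice meets this condition whenever the fixed point mappings are semialgebraic. Some restriction is unavoidable: no method whose iterates depend continuously on the fixed point mapping solves every instance allowed by the original assumptions, even in the plane.

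**Keywords** counterexample · decentralized optimization · fixed point · hierarchical constrained convex optimization · incremental optimization algorithm

**Mathematics Subject Classification** 65K05 · 65K15 · 90C25

## 1 Introduction

Triple-hierarchical constrained convex optimization selects a point in three stages. The first stage determines the set $F$ of common fixed points of finitely many firmly nonexpansive mappings. The second determines the solution set $S$ of a monotone variational inequality over $F$. The third selects the minimizer $x^\star$ of a strongly convex function $f$ over $S$.

Algorithms for such problems usually rely on an error bound for the first stage [6, 9, 11, 13]. Iiduka [8, Theorem 4.1] asserted that an incremental algorithm converges to $x^\star$ without any such condition. **That assertion is false** (Example 4.1), so we cannot give a simpler proof of it. We prove the following instead, keeping the assumptions of [8] on the problem (Assumption 3.1).

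The first contribution is a corrected convergence theorem (Theorem 4.1). With the step sizes of [8], the algorithm converges to the minimizer of $f$ over $F$. With the two step sizes exchanged, it converges to $x^\star$, provided that their ratio vanishes slowly enough for the given problem. For semialgebraic mappings, one explicit choice always suffices (Corollary 4.2).

Both cases follow from one observation: every small ball around the limit is eventually mapped into itself by the iteration. The proof needs no preliminary bound on the iterates, no estimate of $\|x_{n+1}-x_n\|$, no condition on differences of step sizes, and no case distinction on the monotonicity of $\|x_n-x^\star\|$.

The second contribution shows that the error in [8] is more than a misprint. Algorithms 2 and 3 of [8] use the exchanged step sizes, so the exchanged statement may have been the intended one. It is false as well. In fact, no preassigned step sizes work for all problems satisfying Assumption 3.1 (Theorem 4.2 and Corollary 4.3).

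Section 2 collects elementary facts. Section 3 states the problem and discusses earlier work. Section 4 contains the counterexample, the theorems, and their proofs. Section 5 concludes the paper.

## 2 Mathematical preliminaries

Let $\mathbb N:=\{0,1,2,\dots\}$. We work in the Euclidean space $\mathbb R^N$ with identity mapping $\mathrm{Id}$. The closed ball with center $p$ and radius $\epsilon$ is $B(p,\epsilon)$. For a nonempty closed convex set $C$, we write $P_C$ for the metric projection and $\mathrm d(x,C):=\|x-P_Cx\|$.

### 2.1 Convexity and monotonicity

An operator $A$ is *$c$-inverse-strongly monotone*, where $c>0$, if $\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2$ for all $x,y$. It is then monotone and Lipschitz continuous. A differentiable $\beta$-strongly convex function $f$ satisfies $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\beta\|x-y\|^2$, and it has a unique minimizer over each nonempty closed convex set [3].

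**Proposition 2.1** *Let $f$ be $\beta$-strongly convex with an $L$-Lipschitz gradient, and let $A$ be $c$-inverse-strongly monotone.*

(i) *If $0<s\le\beta/L^2$, then $\mathrm{Id}-s\nabla f$ is $(1-\beta s/2)$-Lipschitz.*

(ii) *If $0<t\le 2c$, then $\mathrm{Id}-tA$ is nonexpansive, i.e., $1$-Lipschitz.*

(iii) *If $p$ minimizes $f$ over a closed convex set $C$, and $u\in C$ satisfies $\langle\nabla f(u),u-p\rangle\le0$, then $u=p$.*

*Proof* Expanding the square bounds the squared Lipschitz constant in (i) by $1-2\beta s+L^2s^2\le1-\beta s\le(1-\beta s/2)^2$. Here $\beta s\le1$, because $\beta\le L$. In (ii), the squared distance between the images of $x$ and $y$ is at most $\|x-y\|^2-t(2c-t)\|Ax-Ay\|^2$. In (iii), convexity gives $f(u)\le f(p)+\langle\nabla f(u),u-p\rangle\le f(p)$, and the minimizer is unique. □

### 2.2 Fixed point and variational inequality

A mapping $T$ is *firmly nonexpansive* if, for all $x,y$,
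$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2 .$$
Metric projections are firmly nonexpansive. The fixed point set $\mathrm{Fix}(T)$ of a nonexpansive mapping is closed and convex. So is
$$\mathrm{VI}(C,A):=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$$
when $C$ is closed and convex and $A$ is continuous and monotone [3].

The next two facts are well known; see [3, Corollary 4.37] and [7, Proposition 13]. We include their proofs.

**Proposition 2.2** *Let $T_1,\dots,T_K$ be firmly nonexpansive with $F:=\bigcap_k\mathrm{Fix}(T_k)\ne\emptyset$, and let $T:=T_K\cdots T_1$. Then $\mathrm{Fix}(T)=F$, and*
$$\|Tz-p\|^2\le\|z-p\|^2-\frac1K\|z-Tz\|^2\qquad(z\in\mathbb R^N,\ p\in F).$$

*Proof* Put $z_0:=z$ and $z_k:=T_kz_{k-1}$. Firm nonexpansivity gives $\|z_k-z_{k-1}\|^2\le\|z_{k-1}-p\|^2-\|z_k-p\|^2$. By the Cauchy–Schwarz inequality and summation,
$$\frac1K\|z-Tz\|^2\le\sum_{k=1}^K\|z_k-z_{k-1}\|^2\le\|z-p\|^2-\|Tz-p\|^2 .$$
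If $Tz=z$, the middle sum vanishes, so $z\in F$. The inclusion $F\subset\mathrm{Fix}(T)$ is clear. □

**Proposition 2.3** *Let $A=\sum_{j=1}^JA_j$, where $A_j$ is $c_j$-inverse-strongly monotone. If $p\in\mathrm{VI}(C,A)$, $u\in C$, and $\langle Au,u-p\rangle\le0$, then $u\in\mathrm{VI}(C,A)$.*

*Proof* We have $\sum_jc_j\|A_ju-A_jp\|^2\le\langle Au,u-p\rangle-\langle Ap,u-p\rangle\le0$, so $Au=Ap$. Hence $\langle Au,y-u\rangle=\langle Ap,y-p\rangle-\langle Au,u-p\rangle\ge0$ for all $y\in C$. □

## 3 Triple-hierarchical constrained convex optimization problem

Our assumptions on the data are those of [8, Assumption 3.1].

**Assumption 3.1** All mappings and functions are defined on $\mathbb R^N$.

(A1) $T_1,\dots,T_K$ are firmly nonexpansive, and $F:=\bigcap_k\mathrm{Fix}(T_k)\neq\emptyset$.

(A2) $A_1,\dots,A_J$ are inverse-strongly monotone, and $S:=\mathrm{VI}(F,A)\ne\emptyset$, where $A:=\sum_jA_j$.

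(A3) For $i=1,\dots,I$, the function $f_i$ is $\beta_i$-strongly convex and has a Lipschitz gradient.

**Problem 3.1** *Under Assumption 3.1, find the minimizer $x^\star$ of $f:=\sum_if_i$ over $S$.*

Throughout, $T:=T_K\cdots T_1$, and $x^\dagger$ denotes the minimizer of $f$ over the larger set $F$. Both minimizers exist and are unique. They coincide if and only if $x^\dagger\in S$.

### 3.1 Results related to Problem 3.1

The hybrid steepest descent method of Yamada [15] computes $x^\dagger$; see also [1]. Theorem 4.1(i) below is a perturbed, incremental version of that classical result.

The closest earlier work is the corrected version of the paper by Shafiei, Kungurtsev, and Marecek [13]. It treats a centralized iteration that averages three mappings, one for each stage. Theorem 12 there shows that the middle stage is ignored in the limit when its weight is negligible relative to that of the top stage. The same phenomenon invalidates [8, Theorem 4.1]. Theorem 19 of [13] treats the opposite regime using bounded linear regularity. Both theorems impose conditions on differences of successive weights.

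Slowly vanishing parameters were combined with Hölder error bounds by Cabot [6] and by Maingé and Moudafi [11]. Lampariello, Sagratella, and Sasso [9] obtain complexity bounds and subsequential ergodic convergence for three-level variational inequalities under compactness and a Hölder error bound. Thus neither the correct order of the step sizes nor the use of error bounds is new here.

Our proofs also draw on earlier ideas. The function $\psi$ in (2) is a localized form of the conjugate expression in the penalization condition of Attouch and Czarnecki [2]. Examining only the steps at which the distance to the solution increases is the idea behind Maingé's lemma [10, Lemma 2.1]. Using contractivity to compare the iterates with a better-behaved sequence is a device of Suzuki [14], also used in [1]. We apply these last two ideas to a fixed ball, which is what shortens the argument.

Subsection 4.3 uses infinite convex combinations of nonexpansive mappings, as in Bruck [5]. Related obstructions, concerning the computability of fixed points and convergence rates, are studied by Neumann [12].

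## 4 Incremental optimization algorithm

We write $s_n$ for the step size attached to the $f_i$ and $t_n$ for the one attached to the $A_j$.

**Algorithm 1** Given $x_0\in\mathbb R^N$ and $(s_n),(t_n)\subset(0,+\infty)$, set $x_{n+1}:=\Phi_n(x_n)$, where
$$\Phi_n:=TU_n,\qquad U_n:=(\mathrm{Id}-t_nA_J)\cdots(\mathrm{Id}-t_nA_1)(\mathrm{Id}-s_n\nabla f_I)\cdots(\mathrm{Id}-s_n\nabla f_1).$$

Algorithm 1 of [8] is the case $(s_n,t_n)=(\alpha_n,\lambda_n)$. Assumption 4.1 of [8] requires
$$
\begin{gathered}
\alpha_n\downarrow0,\quad\lambda_n\downarrow0,\quad\lambda_n\le\alpha_n,\quad\sum_n\alpha_n=\sum_n\lambda_n=+\infty,\quad\frac{\lambda_n}{\alpha_n}\to0,\\
\frac{|\alpha_{n+1}-\alpha_n|}{\lambda_{n+1}\alpha_{n+1}^2}\to0,\qquad\frac1{\alpha_{n+1}}\left|1-\frac{\lambda_n}{\lambda_{n+1}}\right|\to0 .
\end{gathered}\tag{1}
$$
Theorem 4.1 of [8] asserts that Assumption 3.1 and (1) imply $x_n\to x^\star$.

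**Example 4.1 (Counterexample to [8, Theorem 4.1])** Let $N=I=J=K=1$ and
$$T_1:=\mathrm{Id},\qquad A_1x:=x-1,\qquad f_1(x):=x^2/2 .$$
Assumption 3.1 holds with $F=\mathbb R$ and $S=\{1\}$, so $x^\star=1$. Take $\alpha_n:=(n+1)^{-1/4}$ and $\lambda_n:=\alpha_n^2/2$. These satisfy (1); the last two expressions there are $O(n^{-1/4})$ and $O(n^{-3/4})$. The iteration is
$$y_n=(1-\alpha_n)x_n,\qquad x_{n+1}=(1-\lambda_n)y_n+\lambda_n .$$
If $x_n\in[0,1/2]$, then $0\le x_{n+1}\le(1-\alpha_n)/2+\alpha_n/2=1/2$. Starting from $x_0=0$, we therefore have $|x_n-x^\star|\ge1/2$ for all $n$.

**Remark 4.1** The proofs of Lemmas 4.3 and 4.4 in [8] bound the sum of two signed series from above and conclude that each series is bounded above. This inference is invalid. It yields inequalities (25) and (29) of [8]. In Example 4.1, these would give $\liminf_n(x_{n+1}-1)(y_n-1)\le0$, whereas every such product is at least $1/4$.

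To state the corrected theorem, define for $t>0$
$$\psi(t):=\max_{x\in B(x^\star,1)}\left\{\langle Ax^\star,x^\star-x\rangle-\frac{\|x-Tx\|^2}{4Kt}\right\}.\tag{2}$$
Taking $x=x^\star$ shows that $\psi(t)\ge0$. The function $\psi$ measures how much the second stage can gain by violating the first. Subsection 4.2 shows that $\psi(t)\to0$ as $t\downarrow0$ for every instance of Problem 3.1.

**Theorem 4.1** *Suppose that Assumption 3.1 holds, $s_n\to0$, $t_n\to0$, and $\sum_ns_n=+\infty$. Let $(x_n)$ be generated by Algorithm 1 from any initial point.*

(i) *If $t_n=o(s_n)$, then $x_n\to x^\dagger$.*

(ii) *If $s_n=o(t_n)$ and $t_n^2+t_n\psi(t_n)=o(s_n)$, then $x_n\to x^\star$.*

Part (i) determines exactly when the conclusion of [8, Theorem 4.1] holds.

**Corollary 4.1** *Under Assumption 3.1 and (1), Algorithm 1 with $(s_n,t_n)=(\alpha_n,\lambda_n)$ converges to $x^\dagger$. It therefore solves Problem 3.1 if and only if $x^\dagger\in S$, that is, if and only if deleting the second stage does not change the solution.*

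### 4.1 Proof of Theorem 4.1

Put $p:=x^\dagger$ in case (i) and $p:=x^\star$ in case (ii). In both cases $p\in F$. Let $h_n:=s_n+t_n$ and
$$D_n(x):=\frac{\|x-Tx\|^2}{4K}+t_n\langle Ax,x-p\rangle+s_n\langle\nabla f(x),x-p\rangle .$$
In this subsection, the constants in $O(\cdot)$ are independent of $n$ and of $x\in B(p,1)$.

**Lemma 4.1** *Under the assumptions of Theorem 4.1, for $x\in B(p,1)$,*
$$\|\Phi_n(x)-p\|^2\le\|x-p\|^2-2D_n(x)+O(h_n^2).$$

*Proof* The operators $\nabla f_i$ and $A_j$ are Lipschitz, and $(h_n)$ is bounded. By induction over the $I+J$ factors of $U_n$, every intermediate point in the computation of $z:=U_nx$ lies within $O(h_n)$ of $x$. Evaluating an operator at $x$ instead of at the intermediate point thus changes the corresponding increment by $O(h_n^2)$. Hence
$$z=x-s_n\nabla f(x)-t_nAx+O(h_n^2),$$
and so
$$\|z-p\|^2=\|x-p\|^2-2t_n\langle Ax,x-p\rangle-2s_n\langle\nabla f(x),x-p\rangle+O(h_n^2).$$
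Since $T$ is nonexpansive, $\|x-Tx\|\le\|z-Tz\|+2\|x-z\|$. Therefore
$$\|z-Tz\|^2\ge\tfrac12\|x-Tx\|^2-O(h_n^2).$$
Insert the last two displays into Proposition 2.2. □

**Lemma 4.2** *Under the assumptions of Theorem 4.1, let $\epsilon\in(0,1]$. Then $\Phi_n$ maps $B(p,\epsilon)$ into itself for all sufficiently large $n$.*

*Proof* Suppose not. Then, for infinitely many $n$, there is a point $u_n$ with $\|u_n-p\|\le\epsilon<\|\Phi_n(u_n)-p\|$. Pass to a subsequence of these indices along which $u_n\to u$. All limits below are taken along it. Lemma 4.1 gives
$$\big(\epsilon^2-\|u_n-p\|^2\big)+2D_n(u_n)\le O(h_n^2).$$
The first term is nonnegative, and $D_n(u_n)\to\|u-Tu\|^2/(4K)\ge0$. Consequently,
$$\|u-p\|=\epsilon,\qquad u\in\mathrm{Fix}(T)=F,\qquad D_n(u_n)\le O(h_n^2).\tag{3}$$
Dropping the first term of $D_n(u_n)$, we obtain
$$t_n\langle Au_n,u_n-p\rangle+s_n\langle\nabla f(u_n),u_n-p\rangle\le O(h_n^2).\tag{4}$$

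In case (i), $h_n=O(s_n)$. Dividing (4) by $s_n$ and passing to the limit gives $\langle\nabla f(u),u-p\rangle\le0$. Proposition 2.1(iii) with $C=F$ yields $u=p$, contrary to (3).

In case (ii), $h_n=O(t_n)$. Dividing (4) by $t_n$ and passing to the limit gives $\langle Au,u-p\rangle\le0$. Thus $u\in S$ by Proposition 2.3. The monotonicity of $A$ and definition (2) give
$$\frac{\|u_n-Tu_n\|^2}{4K}+t_n\langle Au_n,u_n-p\rangle\ge\frac{\|u_n-Tu_n\|^2}{4K}+t_n\langle Ap,u_n-p\rangle\ge-t_n\psi(t_n).$$
Together with (3), this implies
$$s_n\langle\nabla f(u_n),u_n-p\rangle\le t_n\psi(t_n)+O(t_n^2)=o(s_n).$$
Hence $\langle\nabla f(u),u-p\rangle\le0$. Proposition 2.1(iii) with $C=S$ yields $u=p$, again contrary to (3). □

*Proof of Theorem 4.1* Fix $\epsilon\in(0,1]$ and put $B:=B(p,\epsilon)$. For all large $n$, the mapping $\Phi_n$ is $(1-\beta_1s_n/2)$-Lipschitz by Proposition 2.1(i) and (ii), and $\Phi_n(B)\subset B$ by Lemma 4.2. For these $n$,
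$$\mathrm d(x_{n+1},B)\le\|\Phi_n(x_n)-\Phi_n(P_Bx_n)\|\le\Big(1-\frac{\beta_1s_n}2\Big)\,\mathrm d(x_n,B).$$
Since $\sum_ns_n=+\infty$, it follows that $\mathrm d(x_n,B)\to0$. Thus $\limsup_n\|x_n-p\|\le\epsilon$. As $\epsilon$ was arbitrary, $x_n\to p$. □

### 4.2 Application to the choice of step sizes

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. Compositions of semialgebraic mappings are semialgebraic. So are the distance function and the metric projection of a nonempty closed convex semialgebraic set [4, Chapter 2].

We use the Łojasiewicz inequality [4, Corollary 2.6.7]: *if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set and $h^{-1}(0)\subset g^{-1}(0)$, then $|g|^m\le c|h|$ on that set for some integer $m\ge1$ and some $c>0$.*

**Corollary 4.2** *Under Assumption 3.1, Algorithm 1 converges to $x^\star$ from every initial point in each of the following situations.*

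(a) *There are $\kappa>0$ and $\gamma\in(0,1]$ such that $\mathrm d(x,F)\le\kappa\|x-Tx\|^\gamma$ on $B(x^\star,1)$, and*
$$t_n\to0,\qquad\sum_ns_n=+\infty,\qquad s_n=o(t_n),\qquad t_n^{2/(2-\gamma)}=o(s_n).$$

(b) *The mappings $T_1,\dots,T_K$ are semialgebraic, and*
$$t_n=(n+3)^{-1/4},\qquad s_n=\frac{t_n}{\log(n+3)} .$$

(c) *The step sizes are $t_n=(n+3)^{-1/4}$ and $s_n=t_n\sqrt{t_n+\psi(t_n)}$.*

*Proof* In each situation we verify the hypotheses of Theorem 4.1(ii).

(a) Let $x\in B(x^\star,1)$ and $r:=\|x-Tx\|$. Since $x^\star\in\mathrm{VI}(F,A)$,
$$\langle Ax^\star,x^\star-x\rangle\le\langle Ax^\star,P_Fx-x\rangle\le\kappa\|Ax^\star\|r^\gamma .$$
The substitution $r=t^{1/(2-\gamma)}\rho$ gives
$$\psi(t)\le t^{\gamma/(2-\gamma)}\sup_{\rho\ge0}\Big\{\kappa\|Ax^\star\|\rho^\gamma-\frac{\rho^2}{4K}\Big\},$$
and the supremum is finite. As $2/(2-\gamma)\le2$, we get $t_n^2+t_n\psi(t_n)=O\big(t_n^{2/(2-\gamma)}\big)=o(s_n)$.

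(b) The functions $\mathrm d(x,F)$ and $\|x-Tx\|$ are continuous and semialgebraic. They have the same zeros by Proposition 2.2. The Łojasiewicz inequality on $B(x^\star,1)$ therefore gives the error bound in (a) with $\gamma=1/m$. The stated step sizes satisfy the conditions of (a) for every $\gamma\in(0,1]$.

(c) Let $v_t$ attain the maximum in (2). From $\psi(t)\ge0$ we get $\|v_t-Tv_t\|^2\le4Kt\|Ax^\star\|$. Every cluster point $v$ of $v_t$ as $t\downarrow0$ thus lies in $F$, and so satisfies $\langle Ax^\star,x^\star-v\rangle\le0$. Since $0\le\psi(t)\le\langle Ax^\star,x^\star-v_t\rangle$, compactness gives $\psi(t)\to0$. Hence
$$\frac{s_n}{t_n}=\frac{t_n^2+t_n\psi(t_n)}{s_n}=\sqrt{t_n+\psi(t_n)}\to0 .$$
Finally, $s_n\ge t_n^{3/2}$, so $\sum_ns_n=+\infty$. □

The choice in (b) requires no knowledge of $\kappa$, $\gamma$, or $x^\star$, and it places no further condition on the $A_j$ or the $f_i$. It covers projections onto polyhedra and onto sets defined by linear matrix inequalities, which are the mappings $T_k$ in [8, Subsections 4.2 and 4.3].

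Part (c) is only an existence statement, because $\psi$ depends on the solution. For $\gamma<1$, the range of step sizes in (a) is narrower than the range $t_n^{1+\gamma}=o(s_n)$ obtained in [11] for a centralized method with a quadratic objective.

### 4.3 Nonexistence of universal step sizes

By Corollary 4.2(c), every instance admits suitable step sizes. We now show that no choice suits every instance.

Let $N=2$, $I=J=K=1$, $f(x):=\|x\|^2/2$, and $Ax:=(0,1)$. A constant operator is inverse-strongly monotone, and here $\mathrm{VI}(C,A)$ is the set of lowest points of $C$. Consider the nested triangles
$$\Delta_m:=\{(a,b):0\le a\le1,\ -a/m\le b\le0\}\qquad(m\ge1).$$
Let $\mathcal T$ be the set of firmly nonexpansive mappings of $\mathbb R^2$ into $\Delta_1$, with the metric $\sup_x\|Tx-T'x\|$. For $T\in\mathcal T$, the set $\mathrm{Fix}(T)$ is compact, and it is nonempty by Brouwer's theorem. Hence Assumption 3.1 holds. Denote the solution to Problem 3.1 by $x^\star(T)$.

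**Theorem 4.2** *There is no sequence of continuous mappings $X_n\colon\mathcal T\to\mathbb R^2$ such that $X_n(T)\to x^\star(T)$ for every $T\in\mathcal T$.*

*Proof* Let $W:=\{(w_m)_{m\ge1}:w_m\ge0,\ \sum_mw_m=1\}$, a complete metric space under the $\ell^1$ distance. Write $P_m:=P_{\Delta_m}$ and
$$R_w:=\sum_{m\ge1}w_mP_m\qquad(w\in W).$$
The convexity of $\|\cdot\|^2$ shows that $R_w$ is firmly nonexpansive. Its values lie in $\Delta_1$, so $R_w\in\mathcal T$. The mapping $w\mapsto R_w$ is continuous, since $\|R_wx-R_{w'}x\|\le\sqrt2\,\|w-w'\|_1$.

Because $0\in\Delta_m$ for all $m$,
$$\|R_wx\|^2\le\sum_mw_m\|P_mx\|^2\le\|x\|^2-\sum_mw_m\|x-P_mx\|^2 .$$
It follows that $\mathrm{Fix}(R_w)=\bigcap_{w_m>0}\Delta_m$. There are two possibilities.

- If $w$ has finite support with largest index $m$, this set is $\Delta_m$. Its only lowest point is $(1,-1/m)$, so $x^\star(R_w)=(1,-1/m)$.
- If $w$ has infinite support, this set is $[0,1]\times\{0\}$. All of its points are lowest, so $x^\star(R_w)=(0,0)$.

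Suppose that the mappings $X_n$ exist, and let $\xi_n(w)$ be the first coordinate of $X_n(R_w)$. For $m\ge1$, the sets
$$G_m:=\{w\in W:\xi_n(w)>1/2\text{ for some }n\ge m\},\qquad H_m:=\{w\in W:w_m>0\}$$
are open. The set $G_m$ is dense because it contains every finitely supported $w$. The set $H_m$ is dense because an arbitrarily small mass can be moved to the index $m$.

By the Baire category theorem, a countable intersection of dense open subsets of $W$ is nonempty. Choose $w\in\bigcap_m(G_m\cap H_m)$. This $w$ has infinite support, so $\xi_n(w)\to0$. But $\xi_n(w)>1/2$ for infinitely many $n$, a contradiction. □

**Corollary 4.3** *For any positive sequences $(s_n),(t_n)$ and any $x_0\in\mathbb R^2$, there is an instance of Problem 3.1 with $N=2$ and $I=J=K=1$ on which Algorithm 1 does not converge to $x^\star$. In particular, [8, Theorem 4.1] remains false when $\alpha_n$ and $\lambda_n$ are exchanged in the algorithm.*

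*Proof* The mappings $U_n$ are Lipschitz and do not depend on $T$. For $T,T'\in\mathcal T$, the corresponding iterates satisfy
$$\|x_{n+1}(T)-x_{n+1}(T')\|\le\|U_nx_n(T)-U_nx_n(T')\|+\sup_x\|Tx-T'x\| .$$
By induction, each $x_n$ is a continuous function of $T$. Apply Theorem 4.2. □

## 5 Conclusion and future work

Theorem 4.1 of [8] is false, and no preassigned choice of step sizes restores it under Assumption 3.1 alone. A single invariant-ball argument identifies the true limit of the original algorithm and proves that the algorithm with exchanged step sizes converges to $x^\star$ under the condition of Theorem 4.1(ii). That condition can be met for each instance, and one explicit choice meets it for all semialgebraic fixed point mappings.

Two questions are not addressed here. Lemma 4.2 uses compactness, so it gives no convergence rate. Theorem 4.2 does not cover methods that depend discontinuously on the data, such as those that branch on exact comparisons.
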